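# Fixed-Budget Pure Exploration of Optimal Transport: An Almost Optimal Error Exponent in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify an optimal transport plan, or more generally a minimum-cost flow, from $T$ noisy observations of its $d$ costs. Existing fixed-budget algorithms either enumerate exponentially many plans or lose a polynomial factor in the guaranteed error exponent. We give a polynomial-time algorithm whose exponent is within a factor $d^{o(1)}\log(2S)$ of that of the best allocation tailored to the instance, where $S$ bounds the integer supplies and demands. We show that the worst-case loss is tight up to $d^{o(1)}$: for some $n\times n$ transport problems, every algorithm loses a factor of order $n^{1/3}\ge\log S/\log n$. The main tool is a polynomial-time $2^{O(\sqrt{\log d})}$-approximation of the Euclidean diameter of a flow polytope. For the knapsack problem, we lose only $O(\log(dS))$, in pseudo-polynomial time.

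## 1 Introduction

In combinatorial pure exploration (S. Chen et al., 2014), a player samples $d$ arms with unknown means $\mu$ and tries to find the action $\pi\in\mathcal A$ that maximizes $\mu^\top\pi$. Nakamura and Sugiyama (2023) studied the fixed-budget problem with real-valued actions (R-CPE-MAB), motivated by optimal transport (OT) and the knapsack problem. They sought an algorithm that is both efficient and optimal. Their CSA algorithm avoids enumerating $\mathcal A$, but its exponent contains factors polynomial in the problem size and in the supplies. Their Minimax-CombSAR algorithm enumerates $\mathcal A$, as does the fixed-budget Peace algorithm (Katz-Samuels et al., 2020).

Part of the difficulty is specific to a fixed budget. To minimize the expected number of samples at high confidence, it suffices to compute a good allocation near the true means. A fixed-budget exponent is instead decided by unlikely runs, in which exponentially many plans may look tied. The player therefore needs, at *every* empirical mean, an allocation that compares all nearly optimal plans. This leads to maximizing a Euclidean norm over a polytope.

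In this work, we first prove a lower bound. Nakamura and Sugiyama (2023) asked how the $\log d$ loss of Carpentier and Locatelli (2016) extends to general action classes. We show that for OT the loss can be polynomial in $d$.

Next, we introduce the Combinatorial Track-and-Vote (CTV) algorithm, which reduces fixed-budget exploration to finding a distant, nearly optimal action.

Finally, we introduce the Necklace algorithm, which solves this non-convex problem for every flow polytope within a subpolynomial factor. This is our main technical result. To our knowledge, it gives the first polynomial-time fixed-budget algorithm for OT with an almost optimal exponent.

## 2 Problem Formulation

There are $d\ge2$ arms. Pulls of arm $s$ give independent $R$-sub-Gaussian rewards with mean $\mu_s$, where $R$ is known. The action class $\mathcal A\subseteq\{0,\dots,S\}^d$ is the vertex set of a polytope $P$. The best action $\pi^*=\arg\max_{\pi\in\mathcal A}\mu^\top\pi$ is unique. After at most $T$ pulls, the player outputs $\pi^{\rm out}$.

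A *flow polytope* consists of the feasible flows in a loopless digraph with $d$ arcs, integer supplies, and integer capacities at most $S$. OT is the complete bipartite case, with rewards equal to negative costs.

Let $\Pi_d$ be the set of positive probability vectors. Write $\|x\|_w^2=\sum_sw_sx_s^2$ and $\|x\|_{1/w}^2=\sum_sx_s^2/w_s$. Define
$$\rho(\lambda)=\max_{\pi\in\mathcal A\setminus\{\pi^*\}}\frac{\|\pi^*-\pi\|^2_{1/\lambda}}{(\mu^\top(\pi^*-\pi))^2},\qquad \rho_*=\inf_{\lambda\in\Pi_d}\rho(\lambda).$$
With unit-variance Gaussian rewards, sampling in proportions $\lambda$ and returning the empirical best action has error probability $\exp(-T/(2\rho(\lambda))+o(T))$. Thus $\rho_*$ describes the best allocation for a player who knows $\mu$. It is also the instance-wise complexity of the fixed-confidence setting (L. Chen et al., 2017; Fiez et al., 2019). By convexity,
$$\|\pi^*-\pi\|_{1/\lambda}\le\sqrt{\rho(\lambda)}\;\mu^\top(\pi^*-\pi)\qquad\text{for all }\pi\in P.\tag{1}$$

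Running times count arithmetic operations, including square roots and rounding, and solutions of rational linear programs of polynomial size.

## 3 Lower Bound for Fixed-Budget Optimal Transport

**Theorem 1.** *Let the rewards be Gaussian with unit variance.*

*(a) For every class with at least two actions, there are two instances such that, for every $T$, every algorithm errs on one of them with probability at least $\frac14\exp(-4T/\rho_*)$.*

*(b) Let $J\ge4$ and $n=J^3+1$. There are an $n\times n$ OT problem with integer supplies and demands at most $S=(J^2+1)^J$, and $J$ instances of it, such that, for every $T$, every algorithm satisfies on one of them*
$$\Pr[\pi^{\rm out}\ne\pi^*]\ge\frac14\exp\Big(-\frac{7200\,T}{J\rho_*}\Big).$$

The proof is in Appendix A. In (b), $J$ is of order $d^{1/6}$ and is at least $\log S/\log n$. So the size of the supplies matters, although every edge of a transport polytope is parallel to a $\{0,\pm1\}$ vector.

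## 4 The Combinatorial Track-and-Vote (CTV) Algorithm

### 4.1 CTV Algorithm

For $\nu\in\mathbb R^d$, let $\pi^\nu\in\mathcal A$ be the maximizer of $\nu^\top\pi$ returned by an offline oracle. The moves from $\pi^\nu$ that lose at most $r$ form the set
$$X(\nu,r)=\{x:\ \pi^\nu+x\in P,\ -\nu^\top x\le r\}.$$

**Definition 1 (Farthest-action oracle).** An $\alpha$-FOracle, where $\alpha\ge1$, receives $\nu$, $r\ge0$, and $w\in\Pi_d$ with all $w_s\ge1/(2d)$. It returns $x\in X(\nu,2r)$ such that $\alpha\|x\|_{1/w}^2\ge\|\pi-\pi^\nu\|^2_{1/w}$ for every $\pi\in\mathcal A$ with $\pi-\pi^\nu\in X(\nu,r)$.

Put $h=R/T$. Algorithm 1 computes an allocation for any $\nu\in h\mathbb Z^d$. Its update is in the style of Wynn (1970), and using one design per doubling of the design value follows Peace.

**Algorithm 1: Allocate($\nu$).** Throughout, $Z=\sum_s\sqrt{y_s}$ and $w_s=\frac12(\sqrt{y_s}/Z+1/d)$.

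1. Set $y_s=1/d^2$ for all $s$, and $\mathcal X=\{0\}$.
2. For $r=0,h,2h,4h,\dots$, up to the first value that is at least $S\|\nu\|_1$:
   - (i) Add FOracle$(\nu,r,w)$ to $\mathcal X$, and let $x$ maximize $\|x\|_{1/w}$ over $\mathcal X$.
   - (ii) If $\|x\|_{1/w}^2>8Z^2$, set $\eta=Z^2/(d^2\|x\|^2_{1/w})$, replace each $y_s$ by $(1-\eta)y_s+\eta x_s^2$, and return to (i).
   - (iii) Record $Z_r=Z$ and $w^r=w$.
3. For each value taken by $\lfloor\log_2Z_r\rfloor$, keep the largest $r$. Return the average of the kept $w^r$.

Algorithm 2 tracks these allocations. Komiyama et al. (2025) showed for best-arm identification that a one-shot allocation can be tracked with constant loss. Our variant has a short finite-time analysis.

**Algorithm 2: CTV.**

1. Pull each arm $n_0=\lfloor T/(2d)\rfloor$ times, and set $C_s=0$ for all $s$.
2. Repeat $\lfloor T/2\rfloor$ times:
   - (i) Round the empirical means to the nearest $\nu\in h\mathbb Z^d$, and cast a vote for $\pi^\nu$.
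   - (ii) Add Allocate($\nu$) to $C$. Pull once each arm $s$ for which $\lfloor C_s\rfloor$ increased.
3. Output an action with the most votes.

### 4.2 Theoretical Analysis of CTV Algorithm

#### 4.2.1 An Upper Bound of the Probability of Error

**Theorem 2.** *Given an $\alpha$-FOracle and $T\ge2d$, CTV uses at most $T$ samples and satisfies*
$$\Pr[\pi^{\rm out}\ne\pi^*]\le(13d)^{d/8}\exp\Big(-\frac{T}{10^6R^2\alpha\log_2(4dS)\,\rho_*}\Big).$$

The proof is in Appendix B. The prefactor does not depend on $T$ or $\mu$.

#### 4.2.2 The Oracle Complexity

By Lemma 1 in Appendix B, each run of Algorithm 1 makes $O(d^2\log(dS)+\log(2+\|\nu\|_1/h))$ oracle calls. It remains to construct the oracle.

**The Knapsack Problem.** Suppose the item sizes are positive integers and the capacity is $S$. The usual dynamic program chooses $\pi_1,\dots,\pi_d$ in order. Each choice has a nonnegative regret with respect to the optimal value function for $\nu$, and the regrets sum to $\nu^\top(\pi^\nu-\pi)$.

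Round each regret down to a multiple of $r/d$. If $r=0$, allow only choices with zero regret. A second dynamic program, indexed by item, used capacity and rounded regret, maximizes the additive objective $\|\pi-\pi^\nu\|^2_{1/w}$ subject to total rounded regret at most $r$. The true regret is then at most $2r$. This is a $1$-FOracle running in time $\mathrm{poly}(d,S)$.

**The Optimal Transport Problem.** Here the analogous dynamic program has exponentially many states. We treat this problem in the next section.

## 5 The Necklace Algorithm for Flow Polytopes

### 5.1 Necklace Algorithm

A move $x\in X(\nu,r)$ is a circulation in the residual network of $\pi^\nu$. Its norm is large when many arcs each carry a large flow. A linear objective cannot distinguish such a move from one spread thinly over more arcs. Moreover, flow on opposite residual arcs cancels.

Our starting point is a structure theorem (Lemma 5). Every circulation with many heavily used arcs contains a cheap *necklace*. This is a cyclic sequence of such arcs in which consecutive ones are joined by flows of almost the same magnitude. Necklaces can be searched by dynamic programming. The algorithm, specified in Appendix C, has four steps.

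1. Given prices on the arcs, compute a short list of cheap flows between every pair of nodes.
2. Find a cheap closed tour whose hops each offer two flows that are far apart. Using differences protects against cancellation.
3. Decompose the tour into circulations that nearly respect the capacities, and keep the best pair.
4. Raise the prices of the arcs used and repeat. At the end, combine the pairs and scale down.

### 5.2 Theoretical Analysis of Necklace Algorithm

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given a flow polytope, rational $\nu$ and $r\ge0$, and weights $\ell\in[1,2d]^d$, returns $x\in X(\nu,r)$ with*
$$\sum_s\ell_sx_s^2\ \ge\ 2^{-O(\sqrt{\log d})}\max_{x'\in X(\nu,r)}\sum_s\ell_s(x'_s)^2 .$$

Taking $\nu=0$ and $\ell=\mathbf 1$ approximates the Euclidean diameter of any flow polytope within $d^{o(1)}$. For general convex bodies given by an oracle, even randomized polynomial-time algorithms lose a factor of order $\sqrt{d/\log d}$ (Brieden et al., 2001). The logarithmic approximation of Nemirovski et al. (1999) uses a symmetric system of constraints, which flow polytopes lack.

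Taking $\ell=1/w$ gives an FOracle, and Theorem 2 yields our main result.

**Theorem 4.** *For every OT or minimum-cost flow problem, every instance and every $T\ge2d$, CTV with the Necklace algorithm satisfies*
$$\Pr[\pi^{\rm out}\ne\pi^*]\le(13d)^{d/8}\exp\Big(-\frac{T}{2^{O(\sqrt{\log d})}\log(2S)\,R^2\rho_*}\Big).$$
*Its running time is polynomial in $d$, $T$, $\log S$, and the logarithm of the largest observed reward magnitude in units of $R$.*

By Theorem 1(a), the exponent is optimal up to $d^{o(1)}$ for every flow polytope with $\log S\le d^{o(1)}$, in the sense that no algorithm guarantees more relative to $\rho_*$ on all instances. By Theorem 1(b), the dependence on $\log S$ cannot be removed in general. Both statements allow the competing algorithm unlimited computation.

### 5.3 Comparison with Existing Work

Let $\mathbf H=\sum_s\Delta_s^{-2}$ be the G-gap complexity of Nakamura and Sugiyama (2023), and let $U_{\mathcal A}$ be their width. The exponent they prove for CSA is at most of order $T/(R^2U_{\mathcal A}^2\mathbf H)$. Two actions differ in at most $U_{\mathcal A}$ coordinates, so the allocation $\lambda_s\propto\Delta_s^{-2}$ gives $\rho_*\le U_{\mathcal A}\mathbf H$. Their guarantee therefore loses at least a factor of order $U_{\mathcal A}$ on every instance, and $U_{\mathcal A}=2n$ already for $n\times n$ assignment.

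The bound stated for Minimax-CombSAR has no $\log d$ loss for standard best-arm identification. This conflicts with Carpentier and Locatelli (2016), so we do not use it as a baseline.

Peace has $\rho_*+\gamma_*$ in its exponent, where $\gamma_*$ is a squared Gaussian width. L. Chen et al. (2017) give efficient algorithms for several binary classes, but they bound the expected number of samples at fixed confidence. Balagopalan et al. (2026) convert a high-probability bound $A\log(1/\delta)+O(1)$ on the number of samples into an exponent of order $T/(A\log T)$. We know of no earlier efficient algorithm for OT with $A\le d^{o(1)}\rho_*$, and the resulting exponent is sublinear in $T$.

## 6 Conclusion

We showed that fixed-budget exploration of optimal transport and network flows can be both polynomial-time and almost optimal in the exponent. We also showed that the unavoidable loss can grow with the bit length of the supplies. The result is theoretical: the constants in Theorem 3 are very large, and the prefactor in Theorem 2 adds a term of order $d\log d$ to $\log(1/\delta)$ in the required budget. Whether $2^{O(\sqrt{\log d})}$ can be replaced by a polylogarithmic factor remains open.

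## A Proof of Theorem 1

**Part (a).** Let $\pi,\pi'$ be adjacent vertices, let $x=\pi-\pi'$, and let $\nu$ be maximized exactly on their edge. Put $\mu^\pm=\nu\pm\epsilon\,\mathrm{sign}(x)$. For small $\epsilon$, the best actions are $\pi$ and $\pi'$, and all other actions have gaps bounded away from zero. The allocation $\lambda_s=\frac12(|x_s|/\|x\|_1+1/d)$ then gives $\rho_*\le2/\epsilon^2$ in both instances.

The KL divergence between the two experiments is at most $2\epsilon^2T$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-2\epsilon^2T}$. This proves (a).

**Part (b), Step 1: The problem.** Let $k=J^2$. Level $0$ is a single node of mass $1$. Each level $j\in[J]$ is a directed path on $k$ nodes. Each of these nodes has mass $c_j=(k+1)^{j-1}$, which equals the total mass of all lower levels. Every node is both a supplier and a consumer, with supply and demand equal to its mass. Arms are ordered pairs of nodes.

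The *allowed* arms are the diagonal arms, the path arcs, and two connectors for every level $j$ and every lower node $v$. One connector goes from the last node of level $j$ to $v$, and the other goes from $v$ to the first node of level $j$. There are at most $(2J+2)n\le4k^2$ allowed arms.

Let $M=n^2+1$. Under $\mu^0$, path arcs of level $i$ have mean $-M^i$, other allowed arms have mean $0$, and the remaining arms have mean $-kM^{J+1}$. The instance $\mu^j$ changes the path arcs of level $j$ to $+M^j$.

The off-diagonal part of a plan is a circulation. Hence every plan is the diagonal plan plus a nonnegative combination of vectors $\chi(C)$. Here $C$ is a simple cycle, and $\chi(C)$ is $+1$ on its arcs and $-1$ on the diagonal arms of its nodes.

Fix $j$. For a lower node $v$, let $C_v$ consist of the level-$j$ path and $v$. Let $\pi^j$ give each $C_v$ a weight equal to the mass of $v$.

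**Step 2: The complexity of $\mu^j$.** Put $t=(k-1)M^j$. Call a cycle *high* if it uses a non-allowed arm or visits a level above $j$. A cycle of allowed arcs traverses the whole path of its top level. So every high cycle has reward at most $-(M-1)t$. Any other cycle has reward at most $t$ if it visits level $j$, and at most $0$ otherwise.

Take any plan $\pi$ and a cycle decomposition of it. Define:

- $g$, the total weight of the cycles $C_v$;
- $g'$, the weight of the other non-high cycles that visit level $j$;
- $g''$, the weight of the high cycles;
- $Y$, the sum of weight times number of lower nodes, over non-high cycles other than the $C_v$.

The masses of the lower nodes give $g+Y\le c_j$, and clearly $Y\ge2g'$. Thus $z=c_j-g-g'$ satisfies $Y\le2z$ and $c_j-g\le2z$. The gap $G=(\mu^j)^\top(\pi^j-\pi)$ is at least $t(z+n^2g'')$.

Let $\lambda$ be the average of three uniform distributions: on the $2k-1$ path and diagonal arms of level $j$, on the allowed arms, and on all arms. A non-high cycle with $y\ge1$ lower nodes has $\|\chi(C)\|^2_{1/\lambda}\le12k^2+36k^2y\le(7ky)^2$. Every cycle has $\|\chi(C)\|_{1/\lambda}^2\le6n^3$. The weight of $C_v$ is at most the mass of $v$, so
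$$\|\pi^j-\pi\|_{1/\lambda}\le7k(c_j-g)+7kY+\sqrt{6n^3}\,g''\le28kG/t\le30G/M^j.$$
Hence $\pi^j$ is the unique best action under $\mu^j$, and $\rho_*(\mu^j)\le900/M^{2j}$.

**Step 3: A change of measure.** We argue as in Carpentier and Locatelli (2016). Let $N_j$ count pulls of the level-$j$ path arcs. Under $\mu^0$, the numbers $\Pr_0[\pi^{\rm out}=\pi^j]+\mathbb E_0N_j/T$ sum to at most $2$. Choose $j$ for which this number is at most $2/J\le1/2$, and let $\mathcal E=\{\pi^{\rm out}\ne\pi^j\}$. By data processing,
$$\tfrac12\ln\frac1{\Pr_j[\mathcal E]}-\ln2\le\mathrm{KL}({\Pr}_0,{\Pr}_j)=2M^{2j}\,\mathbb E_0N_j\le\frac{3600\,T}{J\rho_*(\mu^j)}.$$
Rearranging proves (b). ∎

## B Proof of Theorem 2

### B.1 Preparatory Lemmas

**Lemma 1.** *In Algorithm 1, $Z\le1+\max_{x\in\mathcal X}\|x\|_{1/\lambda}$ for every $\lambda\in\Pi_d$. Each update multiplies $Z$ by at least $1+1/(8d^2)$. In particular, $1\le Z\le1+dS$.*

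*Proof.* The vector $y$ is a convex combination of $d^{-2}\mathbf 1$ and the vectors $(x_s^2)_s$ with $x\in\mathcal X$. The first claim follows from subadditivity of the square root and Cauchy–Schwarz. A uniform $\lambda$ gives $Z\le1+dS$.

In an update, $\eta<1/(8d^2)$ and $\sqrt\eta\,|x_s|\le Z/d$. Therefore
$$\sqrt{(1-\eta)y_s+\eta x_s^2}-\sqrt{(1-\eta)y_s}\ge\frac{\eta x_s^2}{2\sqrt{y_s}+\sqrt\eta|x_s|}\ge\frac{\eta x_s^2}{4Zw_s}.$$
Summing over $s$, the new value of $Z$ is at least $(1-\eta)Z+Z/(4d^2)$. ∎

**Lemma 2.** *If $\nu\in h\mathbb Z^d$ and $\pi^\nu\ne\pi^*$, then $\bar w=\mathrm{Allocate}(\nu)$ satisfies*
$$\|\mu-\nu\|_{\bar w}^2\ge E:=\frac1{1568\,\alpha\log_2(4dS)\,\rho_*}.$$

*Proof.* Let $a=\pi^*-\pi^\nu$ and $g=-\nu^\top a$. Then $g$ is a multiple of $h$ in $[0,S\|\nu\|_1]$, so some radius $r$ satisfies $g\le r\le2g$. Some kept radius $r'\ge r$ has $Z_{r'}<2Z_r$.

Put $w=w^{r'}$, $U=\sqrt{8\alpha}\,Z_{r'}$ and $\epsilon=\|\mu-\nu\|_w$. By the stopping rule and Definition 1, $\|a\|_{1/w}\le U$. Since $0\le\mu^\top a\le\epsilon U-g$, both $g$ and $\mu^\top a$ are at most $\epsilon U$.

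Let $x$ belong to $\mathcal X$ at the time $Z_r$ is recorded. Then $-\nu^\top x\le4g$. Also $\|x\|_{1/w}\le U$, because $x$ stays in $\mathcal X$. Hence
$$\mu^\top(a-x)\le-g+4g+2\epsilon U\le5\epsilon U.$$
For any $\lambda\in\Pi_d$, (1) gives
$$1\le\|a\|_{1/\lambda}\le\epsilon U\sqrt{\rho(\lambda)},\qquad\|a-x\|_{1/\lambda}\le5\epsilon U\sqrt{\rho(\lambda)}.$$
By Lemma 1,
$$Z_r\le7\epsilon U\sqrt{\rho(\lambda)}\le14\epsilon\sqrt{8\alpha\rho(\lambda)}\,Z_r.$$
So $\epsilon^2\ge1/(1568\alpha\rho_*)$. Finally, at most $\log_2(4dS)$ allocations are averaged. ∎

### B.2 Proof of Theorem 2

The number of pulls is at most $dn_0+\lfloor T/2\rfloor\le T$. Let $\hat\mu_{s,n}$ be the mean of the first $n$ rewards of arm $s$, and put
$$\Sigma=\sum_s\sum_{n=n_0}^T(\hat\mu_{s,n}-\mu_s)^2.$$
Among the rounds that begin with exactly $n$ samples of arm $s$, the total allocation to $s$ is at most $2$. Hence
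$$\sum_{\text{rounds}}\|\mu-\nu\|^2_{\bar w}\le4\Sigma+Th^2/4\le4\Sigma+R^2.$$
If CTV errs, at least $\lfloor T/2\rfloor/2\ge T/6$ votes are wrong. Lemma 2 then gives $\Sigma\ge ET/24-R^2/4$.

The contribution of one arm to $\Sigma$ is $\|A\xi\|_2^2$, where $\xi$ is its noise sequence and $A$ forms the running averages. Hardy's inequality states that the singular values $\sigma_i$ of this operator are at most $2$. Also, $\sum_i\sigma_i^2=\sum_{n=n_0}^T1/n\le1+\ln(4d)$. With an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|A\xi\|_2^2/(16R^2)}=\mathbb Ee^{\zeta^\top A\xi/(\sqrt8R)}\le\mathbb Ee^{\|A^\top\zeta\|_2^2/16}=\prod_i(1-\sigma_i^2/8)^{-1/2}\le(4ed)^{1/8}.$$
By independence of the arms and Markov's inequality, the error probability is at most $(4ed)^{d/8}e^{1/64}e^{-ET/(384R^2)}$. This implies the theorem. ∎

## C Proof of Theorem 3

### C.1 Preliminaries

**Parameters.** Set
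$$D=\lceil\sqrt{\log_2d}\rceil,\quad B=2^D,\quad L=\lceil\log_2d\rceil+3,\quad\Lambda=2^{11}B^5,\quad q=\Lambda^4,\quad Q=q^8.$$
Then $L\le B^2$, and all these numbers are $2^{O(\sqrt{\log d})}$.

**The residual network.** Each arm gives a forward arc if it is not saturated in $\pi^\nu$, and a backward arc if it carries flow. Let $u>0$ be the residual capacities. For a vector $f$ on these arcs, let $[f]\in\mathbb R^d$ be forward minus backward flow.

Since $\pi^\nu$ is optimal, we can compute reduced costs $c\ge0$ with $c^\top f=-\nu^\top[f]$ for all circulations $f$. Call a circulation *feasible* if $0\le f\le u$ and $c^\top f\le r$. Then $X(\nu,r)=\{[f]:f\text{ feasible}\}$. If $r=0$, we delete the arcs of positive cost and set $r=1$.

**Normalization.** Divide the arms into at most $L$ classes according to $\lfloor\log_2\ell_s\rfloor$. We treat each class separately and return the best result, losing a factor $2L$. Fix a class, call its arms and their arcs *marked*, and write
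$$|f|^2=\sum_{s\text{ marked}}[f]_s^2 .$$

Let $a$ be a feasible circulation maximizing $|a|$, and assume $|a|>0$. We may assume that $a$ never uses both arcs of an arm. Sort its marked entries as $a_{(1)}\ge a_{(2)}\ge\cdots$. Since $\sum_{k\le d}1/k\le L$, some $k\le d$ satisfies $|a|^2\le Lk\,a_{(k)}^2$.

Let $\gamma$ be the largest feasible absolute value of a marked coordinate, which linear programming finds. Then $\gamma/\sqrt{Ld}\le a_{(k)}\le\gamma$. By trying every $k$ and $O(\log d)$ units of flow, we may assume that $k$ is known and $\Lambda\le a_{(k)}<2\Lambda$. A guess for which a later step fails is discarded. Thus
$$a\text{ is at least }\Lambda\text{ on a set }\mathcal S\text{ of }k\text{ marked arcs},\qquad|a|^2\le\Lambda^3k/2.\tag{2}$$
The algorithm knows neither $a$ nor $\mathcal S$.

A *unit flow* from $v$ to $v'$ is a nonnegative arc vector with net outflow $\mathbf 1_v-\mathbf 1_{v'}$. Removing cycles makes it acyclic. An acyclic unit flow has entries at most $1$, and is zero if $v=v'$. Inequalities and maxima of vectors are taken entrywise.

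### C.2 Preparatory Lemmas

**Lemma 3 (Splicing).** *If $F$ and $G$ are unit flows from $v$ to $v'$ and from $v'$ to $v''$, then some acyclic unit flow from $v$ to $v''$ is at most $\max(F,G)$.*

*Proof.* A cut separating $v$ from $v''$ separates $v$ from $v'$ or $v'$ from $v''$. Its capacity under $\max(F,G)$ is therefore at least $1$. Apply the max-flow min-cut theorem. ∎

Call a marked arc $b$ *fractional* in $F$ if $1/q\le F_b\le1-1/q$.

**Lemma 4 (Splitting).** *Given an acyclic unit flow $F$ with $m$ fractional arcs, we can compute a unit flow $\mathrm{Split}(F)\le2q^2F$ with the same endpoints and $|\mathrm{Split}(F)-F|^2\ge m/(2q^3)$.*

*Proof.* For fractional arcs, write $b\prec b'$ if some unit flow from the head of $b$ to the tail of $b'$ is at most $2q^2F$. By Lemma 3 and acyclicity, this is a strict partial order.

Decompose $F$ as a random path. Two fractional arcs that lie on this path together with probability at least $1/(2q^2)$ are comparable. If $2q$ of them were pairwise incomparable, the path would meet one of them with probability more than $2-\binom{2q}2/(2q^2)>1$. So every antichain has fewer than $2q$ elements. By Dilworth's theorem, a longest chain has at least $m/(2q)$ elements.

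Send one unit from the source through this chain to the sink, using connecting flows that are at most $2q^2F$. By acyclicity, these flows and the chain arcs have pairwise disjoint supports. The flow on each chain arc increases by at least $1/q$. ∎

### C.3 Main Lemmas

**Lemma 5 (Necklace Lemma).** *Let $p\ge0$ be arc prices with $p^\top a\le2$. There are $K\ge1$ distinct arcs $b_1,\dots,b_K\in\mathcal S$ and unit flows $G_i\le a$ from the head of $b_i$ to the tail of $b_{i+1}$, with indices modulo $K$, such that*
$$\sum_i(p_{b_i}+p^\top G_i)\le K/k.$$

*Proof.* **Step 1: A potential.** For $b,b'\in\mathcal S$, let $\mathrm{len}(b,b')$ be the minimum of $k(p_b+p^\top G)-1$ over unit flows $G\le a$ from the head of $b$ to the tail of $b'$. It is $+\infty$ if there is no such flow. Suppose the lemma is false. Then every cycle on $\mathcal S$ has positive length, so there is a potential $\phi$ with
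$$\phi(b')-\phi(b)\le\mathrm{len}(b,b').\tag{3}$$
A *climb* from $b$ to $b'$ is a walk $\omega$ that starts with the arc $b$, ends at the tail of $b'$, and has price $p(\omega)$ satisfying
$$k\,p(\omega)<\phi(b')-\phi(b)+1/B.$$

**Step 2: Many sequences of climbs.** Decompose $a=\sum_C\theta_C\mathbf 1_C$ into simple cycles, and let $m_C=|C\cap\mathcal S|$. We have $\sum_C\theta_Cm_C\ge\Lambda k$ and $\sum_C\theta_Cp(C)\le2$. Hence the cycles with $kp(C)\le4m_C/\Lambda$ contribute at least $\Lambda k/2$ to the first sum.

Fix such a cycle with $m=m_C\ge1$, and walk around it $4B+1$ times. Let $e_t$ be the $t$-th arc of $\mathcal S$ encountered, and let $\sigma_t$ be the price paid before it. Put
$$z_t=\lfloor B(\phi(e_t)-k\sigma_t)\rfloor.$$
If $t<t'$ and $z_t\le z_{t'}$, the walk between these occurrences is a climb.

We claim that a strictly decreasing subsequence of $(z_t)$ has at most $3m$ terms. Cut it into consecutive blocks, each running from its first term to the last term with the same arc. There are at most $m$ blocks. A block from $t$ to $t'$ has at most $z_t-z_{t'}+1\le Bk(\sigma_{t'}-\sigma_t)+2$ terms. The total is at most $2m+B(4B+1)kp(C)\le3m$.

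By the Erdős–Szekeres theorem, any more than $3mB$ terms therefore contain a nondecreasing subsequence of length $B+1$. Since there are $(4B+1)m$ terms, we can extract $m$ disjoint such subsequences. Each is a tuple of $B+1$ arcs joined by $B$ climbs. Give each tuple weight $\theta_C$. Do this for all the cycles above, and scale the weights down so that they sum to $\Lambda k/2$.

**Step 3: A Markov chain.** Let $\tau=\Lambda/(4(B+1))$. While some arc occupies some position with total weight in $(0,\tau)$, delete the tuples in which it does. At most $(B+1)k\tau=\Lambda k/4$ weight is deleted, so some tuples remain.

Draw a remaining tuple in proportion to its weight. Let $X_0,\omega_0,X_1,\dots,\omega_{B-1},X_B$ be the Markov chain in which each triple $(X_i,\omega_i,X_{i+1})$ has the same law as in this random tuple.

A cycle supplies at most $4B+1$ tuples with a given arc in a given position. Each of their climbs uses any arc at most $4B+1$ times. Consequently, conditionally on any possible value of $X_i$, or of $X_{i+1}$,
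$$\mathbb E[\text{number of uses of arc }e\text{ by }\omega_i]\le(4B+1)^2a_e/\tau\le200B^3a_e/\Lambda.\tag{4}$$

**Step 4: Fixing both endpoints.** For $s<t$ and possible values $b,b'$, define
$$\Gamma_{s,t}(b,b')=\frac{\Pr[X_s=b,\,X_t=b']}{\Pr[X_s=b]\Pr[X_t=b']}.$$
Its maximum lies between $1$ and $\Lambda k/(2\tau)\le4Bd$. By the Markov property, enlarging $[s,t]$ replaces its values by averages, and so cannot increase the maximum.

Let $M_j$ be the largest value of $\Gamma_{s,t}$ over all intervals of length $2^j$. Some $j<D$ has $M_j/M_{j+1}\le(4Bd)^{1/D}\le8B$. Choose $s,t,b,b'$ attaining $M_{j+1}$, and condition on $X_s=b$ and $X_t=b'$.

- For $s\le i<s+2^j$, the law of $(\omega_i,X_{i+1})$ has density $\Gamma_{i+1,t}(X_{i+1},b')/M_{j+1}\le8B$ with respect to its law given only $X_s=b$.
- For $s+2^j\le i<t$, the law of $(X_i,\omega_i)$ has density $\Gamma_{s,i}(b,X_i)/M_{j+1}\le8B$ with respect to its law given only $X_t=b'$.

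Let $F$ be the expected arc-count vector of the concatenated walk $\omega_s\cdots\omega_{t-1}$. By (4) and the Markov property,
$$F\le B\cdot8B\cdot200B^3a/\Lambda\le a.$$
Thus $F-\mathbf 1_b$ is admissible in the definition of $\mathrm{len}(b,b')$. The walk consists of at most $B$ climbs, so $kp^\top F-1<\phi(b')-\phi(b)$. This contradicts (3). ∎

We now define the objects over which the algorithm searches. Fix prices $p\ge0$ with $p^\top a\le1$. Let $\beta=1/(\Lambda^3k)$, and define the convex cost
$$\kappa(F)=p^\top F+\beta\sum_{b\text{ marked}}(qF_b-q+1)_+ .$$
For each pair of nodes, the *canonical flow* is an acyclic minimizer of $\kappa$ among unit flows $F\le u$, if there are any. It is found by linear programming. A *basic flow* is a canonical flow, or a single arc $\mathbf 1_b$ with $u_b\ge1$.

The *list* of $(v,v')$ contains:

- the basic flows from $v$ to $v'$;
- their splits;
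- all sums of a basic flow from $v$ to some node and a basic flow from that node to $v'$.

Every listed flow is at most $2q^2u$. A *hop* is a pair $(F,F')$ from one list. Its *price* is $p^\top(F+F')$, and its *gain* is $|F-F'|^2$. A *tour* is a cyclic sequence of hops with matching endpoints. Prices and gains add along a tour.

**Lemma 6.** *In polynomial time, we can find $K\in[k]$ and a tour of at most $4d$ hops with gain at least $K/q^4$ and price at most $4q^2K/k$.*

*Proof.* **Step 1: Windows.** Let $\tilde p$ be $p$ increased by $\beta$ on the marked arcs with $a_b\ge1/2$. By (2), $\tilde p^\top a\le1+2\beta|a|^2\le2$. Every acyclic unit flow $G\le a$ satisfies $\kappa(G)\le\tilde p^\top G$.

Apply Lemma 5 to $\tilde p$. Pad the sequence $\mathbf 1_{b_1},G_1,\dots,\mathbf 1_{b_K},G_K$ with zero flows until its length is a power of two, at most $4d$. Its dyadic intervals, called *windows*, form at most $L$ levels.

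For a window $W$, Lemma 3 gives an acyclic unit flow $G_W\le a$ between its endpoints that is at most the maximum of its members. On each level, therefore,
$$\sum_W\kappa(G_W)\le K/k.\tag{5}$$
Let $F_W=\mathbf 1_{b_i}$ if $W$ is the leaf $\mathbf 1_{b_i}$. Otherwise, let $F_W$ be the canonical flow between the endpoints of $W$. Then $\kappa(F_W)\le\kappa(G_W)$, and $F_W=0$ at the root.

**Step 2: Few arcs are fully reversed.** Let $\bar b_i$ be the other arc of the same arm as $b_i$, with flow zero if it does not exist. Put $I_W=\{i:F_W(\bar b_i)>1-1/q\}$. Since $a$ vanishes on every $\bar b_i$, so does $G_W$. In particular, $I_W$ is empty for the leaves $\mathbf 1_{b_i}$.

For any other window, replace $F_W$ by $(1-\epsilon)F_W+\epsilon G_W$ with $\epsilon$ small. The penalty terms indexed by $I_W$ decrease by at least $\epsilon\beta(q-1)|I_W|$. By convexity, the rest of $\kappa$ increases by at most $\epsilon\kappa(G_W)$. Minimality of $F_W$ gives $\beta(q-1)|I_W|\le\kappa(G_W)$. By (5),
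$$\sum_W|I_W|\le LK\Lambda^3/(q-1)\le K/2.$$

**Step 3: A good tour exists.** Take one of the at least $K/2$ indices $i$ that belong to no $I_W$. The value $F_W(b_i)$ is $1$ at the leaf $\mathbf 1_{b_i}$ and $0$ at the root. So some window $W$ has children $W',W''$ with
$$F_{W'}(b_i)>1-1/q\ge F_W(b_i).$$
One of two cases holds.

- (A) The arc $b_i$ is fractional in $F_W$, or $\bar b_i$ is fractional in $F_{W''}$.
- (B) Both $F_W(b_i)$ and $F_{W''}(\bar b_i)$ are less than $1/q$. Since $F_{W'}$ is acyclic, the net flow of $F_{W'}+F_{W''}-F_W$ along $b_i$ then exceeds $1-3/q\ge1/2$.

Assign $i$ to its case and to the level of the window involved. At least $K/(4L)$ indices receive the same assignment.

In case (A), use the hops $(F_W,\mathrm{Split}(F_W))$ on that level. By Lemma 4, the gain is at least $K/(8Lq^3)$. In case (B), use the hops $(F_W,F_{W'}+F_{W''})$, with gain at least $K/(16L)$. In both cases the gain is at least $K/q^4$, and by (5) the price is at most $3q^2K/k$.

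**Step 4: Finding a tour.** Round hop prices down to multiples of $1/(4dk)$. Run a dynamic program indexed by the starting node, current node, number of hops and rounded price. For each $K\in[k]$, it maximizes the gain over tours with at most $4d$ hops and rounded price at most $3q^2K/k$. The table has polynomial size. By Step 3, some $K$ achieves gain at least $K/q^4$. Rounding hides a price of at most $1/k$. ∎

A tour may use the same arc many times and so violate its capacity. The next lemma repairs this.

**Lemma 7.** *Given $p\ge0$ with $p^\top a\le1$, we can find in polynomial time circulations $y,y'\ge0$ whose sum $Y=y+y'$ satisfies*
$$Y\le Qu,\qquad p^\top Y\le Q/2,\qquad|y-y'|^2\ge\frac kQ\Big(p^\top Y+\frac1{8d^2}\Big).$$

*Proof.* Pad the tour from Lemma 6 with zero hops until its length is a power of two between $2$ and $8d$. Working upward, we attach a pair of unit flows $(\Phi_W,\Phi'_W)$ to each dyadic window. A leaf receives its hop. Write $\delta_W=\Phi_W-\Phi'_W$.

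Let $W$ have children $W_1,W_2$. Swap the two flows of $W_2$ if necessary, so that
$$|\delta_{W_1}+\delta_{W_2}|^2\ge|\delta_{W_1}|^2+|\delta_{W_2}|^2.$$
Obtain $\Phi_W\le\max(\Phi_{W_1},\Phi_{W_2})$ from Lemma 3, and set $y_W=\Phi_{W_1}+\Phi_{W_2}-\Phi_W$. Define $\Phi'_W$ and $y'_W$ in the same way.

All attached flows are at most $2q^2u$. Hence $y_W$ and $y_W'$ are nonnegative circulations bounded by $4q^2u$. The flows at the root are zero, so by telescoping $\sum_Wp^\top(y_W+y'_W)$ equals the price of the tour.

Number the levels upward from $0$. Let $A_j^2=\sum|\delta_W|^2$ and $E_j^2=\sum|y_W-y'_W|^2$, with sums over level $j$. Since
$$\delta_{W_1}+\delta_{W_2}=\delta_W+(y_W-y'_W),$$
Minkowski's inequality gives $A_j\le A_{j+1}+E_{j+1}$. Therefore $A_0\le\sum_jE_j$, and
$$\sum_W|y_W-y'_W|^2\ge A_0^2/L\ge K/q^5.$$
There are fewer than $8d$ internal windows, so
$$\sum_W\Big(p^\top(y_W+y'_W)+\frac1{8d^2}\Big)\le\frac{5q^2K}k.$$
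For some window, the ratio of the corresponding summands is at least $k/(5q^7)\ge k/Q$. Its pair also satisfies $Y\le8q^2u$ and $p^\top Y\le4q^2$. ∎

### C.4 Proof of Theorem 3

We pack the pairs from Lemma 7 by multiplicative weights, as in Garg and Könemann (2007). There are at most $2d+1$ resources. Their loads are $g_0(f)=c^\top f/r$ and $g_b(f)=f_b/u_b$ for each arc $b$. Start with weights $z_j=1$. In each iteration, define prices by
$$p^\top f=\frac12g_0(f)+\frac12\cdot\frac{\sum_jz_jg_j(f)}{\sum_jz_j}.$$
Feasibility of $a$ gives $p^\top a\le1$. Obtain $y,y'$ and $Y$ from Lemma 7. Every load $g_j(Y)$ is at most $Q$; for $j=0$, this follows from $g_0(Y)\le2p^\top Y$. Multiply each $z_j$ by $1+g_j(Y)/Q$.

Stop once the quantities $p^\top Y+1/(8d^2)$ sum to at least $1$. This takes at most $8d^2$ iterations. At that point,
$$\sum|y-y'|^2\ge k/Q,\qquad\sum p^\top Y\le1+Q/2 .$$

An iteration multiplies $\sum_jz_j$ by at most $1+2p^\top Y/Q$, so finally $\sum_jz_j\le(2d+1)e^2$. Since $1+x\ge2^x$ on $[0,1]$, we also have $z_j\ge2^{g_j(\sum Y)/Q}$. Hence $g_j(\sum Y)\le2QL$ for every resource.

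Go through the pairs in order, swapping $y$ and $y'$ whenever $y-y'$ has negative inner product with the running sum of differences. Then $|\sum y-\sum y'|^2\ge k/Q$. So one of the two sums, say $f$, has $|f|^2\ge k/(4Q)$. The circulation $f/(2QL)$ is feasible, and by (2),
$$\Big|\frac f{2QL}\Big|^2\ge\frac k{16Q^3L^2}\ge\frac{|a|^2}{\Lambda^{100}}.$$
Including the choice of weight class, the approximation factor is at most $2L\Lambda^{100}=2^{O(\sqrt{\log d})}$. ∎
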